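\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{dfnz}[teo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\Id}{Id}
\newcommand{\weakstar}{\stackrel{*}{\rightharpoonup}}
\newcommand{\st}{\,|\,}

\begin{document}

\title{Regularization graphs --- A short proof of\\ lower semicontinuity and coercivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularization graphs of Bredies, Carioni and Holler assemble regularizers for inverse problems from convex functionals and linear operators placed on a tree. Their theory rests on the theorem that the resulting functional is given by an attained infimum, is weak* lower semicontinuous, and is coercive up to a finite dimensional invariant subspace. We give a short, self-contained proof of this theorem under the original hypotheses. All operators of the graph are collected in one triangular operator, and the three assertions follow from a single linear estimate for it. The same estimate yields the closed range property behind the predual formulation.

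\medskip\noindent Key words: Inverse problem, regularization graph, infimal convolution, coercivity, Peetre--Tartar lemma.

\smallskip\noindent 2020 Mathematics Subject Classification: 49J45, 65J20, 47A53.
\end{abstract}

\section{Introduction}

Many regularizers for ill-posed inverse problems are themselves defined by a minimization over auxiliary variables. Infimal convolutions and the total generalized variation (TGV) \cite{BKP} are of this kind, see \cite{BH} for a survey. Before such a functional can be used in a Tikhonov problem, one has to show that the inner minimization preserves lower semicontinuity and a sufficient amount of coercivity. The obstacle is that the operators involved have kernels, so that an energy bound does not bound the auxiliary variables.

Bredies, Carioni and Holler \cite{BCH} settled this question for all functionals that can be described by a \emph{regularization graph}, a rooted tree whose nodes carry convex functionals and whose edges carry pairs of linear operators. Their main analytic result \cite[Theorem 4.3]{BCH} provides optimal auxiliary variables, weak* lower semicontinuity, and coercivity up to a finite dimensional subspace. Their treatment of duality, well-posedness and bilevel learning is built on it.

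Second order TGV illustrates the structure that we exploit. With $\mathcal{E}$ the symmetrized gradient and $\mathcal{I}_{\{0\}}$ the indicator function of $\{0\}$, its regularization graph gives
\[
R_\alpha(u)=\inf_{w_1,w_2,w_3}\Psi\big(A(u,w_1,w_2,w_3)\big),\qquad
A=\begin{pmatrix}
\Id&-\Id&0&0\\
0&\nabla&-\Id&-\alpha\Id\\
0&0&\Id&0\\
0&0&0&\mathcal{E}
\end{pmatrix},
\]
where $\Psi(v)=\mathcal{I}_{\{0\}}(v_0)+\mathcal{I}_{\{0\}}(v_1)+\|v_2\|_{\mathcal M}+\|v_3\|_{\mathcal M}$ and embeddings are written as $\Id$. The functional $\Psi$ is coercive. The matrix $A$ is triangular, and each diagonal entry satisfies a Poincar\'e inequality. Every regularization graph has these features, and they reduce the theorem to a statement about the linear operator $A$.

\medskip
\noindent\textbf{Contribution and relation to earlier work.}
The only proof of the general theorem that we know of is the one in \cite{BCH}. It is an induction on the height of the tree, which establishes all three assertions anew for the functional of each subtree. The induction step constructs projections onto preimages of the invariant subspaces found so far. It relies on a recursive representation, a lemma on changing projections, a compactness lemma for compositions and a closed range criterion \cite[Lemmas 3.2, 4.1, 4.2 and A.1]{BCH}. We replace all of this by two short steps that involve only $A$: a back substitution and one compactness argument in finite dimensions. The direct method is then applied once, to the whole graph. The closed range property \cite[Proposition 5.5]{BCH}, originally derived from the theorem by a second induction, becomes an immediate corollary.

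The ingredients are classical. The compactness argument is that of the Peetre--Tartar lemma \cite{Peetre,Tartar}, and we write it out in full. That triangular operator matrices inherit Fredholm-type properties from their diagonal is well known, see for instance \cite{HHW} and its references. A vectorized form of the functional already appears in \cite[(2.2)--(2.4)]{BCH}; our $A$ is the operator used there with one more column, which acts on $u$. For particular regularizers, related arguments are given in \cite[Theorem 3.3 and Proposition 4.1]{BV} for second order TGV and in \cite{GB} for infimal convolutions of seminorms. What we add is the observation that estimate \eqref{eq:key} below can be proved directly and implies the whole theorem.

\medskip
\noindent\textbf{Organization of the paper.}
Section \ref{sec:notation} fixes the setting. Section \ref{sec:linear} contains the estimates for $A$, and Section \ref{sec:analytic} the main theorem. Section \ref{sec:inverse} recalls how well-posedness of Tikhonov regularization follows.

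\section{Notation and assumptions}\label{sec:notation}

Let $G=(V,E)$ be a finite tree with root $\hat n$ and edges directed away from the root. Each node $n$ and each edge $e$ carries a Banach space, $X_n$ and $X_e$ respectively, which is the dual of a given Banach space. Each node carries a convex functional $\Psi_n:X_n\to[0,\infty]$. Each edge $e=(n,m)$ carries a weight $\alpha_e\in[0,\infty)$ and linear operators
\[
\Theta_e:\dom(\Theta_e)\subset X_e\to X_m,\qquad \Phi_e:X_e\to X_n.
\]
These data form a \emph{regularization graph} if they satisfy the hypotheses of \cite[Section 2]{BCH}, namely, for all $n\in V$ and $e\in E$:
\begin{enumerate}[label=(H\arabic*),itemsep=0pt]
\item\label{H1} $\Psi_n$ is weak* lower semicontinuous;
\item\label{H2} $\Psi_n(v)\to\infty$ as $\|v\|\to\infty$;
\item\label{H3} $\Psi_n(0)=0$;
\item\label{H4} the graph of $\Theta_e$ is weak* closed;
\item\label{H5} $\dim\ker(\Theta_e)<\infty$;
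\item\label{H6} $\|w-Q_ew\|\le C_e\|\Theta_ew\|$ on $\dom(\Theta_e)$, for some $C_e>0$ and some bounded linear projection $Q_e$ of $X_e$ onto $\ker(\Theta_e)$;
\item\label{H7} $\Phi_e$ is weak*-to-weak* continuous;
\item\label{H8} closed balls in $X_n$ and $X_e$ are weak* sequentially compact.
\end{enumerate}
As in the proofs of \cite{BCH}, weak* notions are understood in terms of sequences. The topological reading is covered in Remark \ref{rem:nets}.

Every node $m\neq\hat n$ has exactly one incoming edge $e$, so we may index the edge data by nodes: we write $W_m$, $\Theta_m$, $\Phi_m$, $Q_m$, $C_m$, $\alpha_m$ for $X_e$, $\Theta_e$, $\Phi_e$, $Q_e$, $C_e$, $\alpha_e$. At the root we put $W_{\hat n}=X_{\hat n}$, $\Theta_{\hat n}=\Id$, $Q_{\hat n}=0$ and $C_{\hat n}=1$. The products
\[
W=\prod_{n\in V}W_n,\qquad X_V=\prod_{n\in V}X_n
\]
carry the sum norms and componentwise weak* convergence. For $w\in W$ and $v\in X_V$ let
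\[
\pi w=w_{\hat n},\qquad Qw=(Q_nw_n)_{n\in V},\qquad \Psi(v)=\sum_{n\in V}\Psi_n(v_n).
\]
In this notation, \cite[Definition 2.3]{BCH} takes the following form.

\begin{dfnz}[Regularization graph functional]
Let $\dom(A)=\prod_{n\in V}\dom(\Theta_n)\subset W$ and define $A:\dom(A)\to X_V$ by
\begin{equation}\label{eq:A}
(Aw)_n=\Theta_nw_n-\sum_{(n,m)\in E}\alpha_m\Phi_mw_m .
\end{equation}
The regularization graph functional $R_\alpha:X_{\hat n}\to[0,\infty]$ is
\begin{equation}\label{eq:R}
R_\alpha(u)=\inf\{\Psi(Aw)\st w\in\dom(A),\ \pi w=u\}.
\end{equation}
\end{dfnz}

For a successor $m$ of the root, let $V^m$ be the node set of the subtree rooted at $m$ and let $R^m$ be its functional. These subtrees share no variables. Minimizing within each of them first, we can therefore rewrite \eqref{eq:R} as
\begin{equation}\label{eq:rec}
R_\alpha(u)=\inf_{w_m\in\dom(\Theta_m)}\ \Psi_{\hat n}\Big(u-\sum_{(\hat n,m)\in E}\alpha_m\Phi_mw_m\Big)+\sum_{(\hat n,m)\in E}R^m(\Theta_mw_m).
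\end{equation}
We record this form only because the attainment statement in \cite[Theorem 4.3]{BCH} refers to it.

\begin{rem}\label{rem:basic}
The hypotheses have three immediate consequences.
\begin{enumerate}[label=\alph*)]
\item Each $\Phi_e$ is bounded, by \ref{H7} and the closed graph theorem.
\item The operator $A$ is weak* closed, and hence also norm closed. Indeed, let $w^k\weakstar w$ and $Aw^k\weakstar v$. By \ref{H7}, $\Theta_nw^k_n\weakstar v_n+\sum_{(n,m)\in E}\alpha_m\Phi_mw_m$, so \ref{H4} gives $w\in\dom(A)$ and $Aw=v$.
\item There is $r>0$ such that
\begin{equation}\label{eq:growth}
\|v\|\le r\big(\Psi(v)+|V|\big)\qquad\text{for all }v\in X_V.
\end{equation}
Indeed, by \ref{H2} we can choose $r$ such that each $\Psi_n$ is at least $1$ on the sphere of radius $r$. If $\|v_n\|\ge r$, convexity and \ref{H3} give $1\le\Psi_n(rv_n/\|v_n\|)\le r\Psi_n(v_n)/\|v_n\|$. Thus $\|v_n\|\le r(\Psi_n(v_n)+1)$ in all cases, and we sum over $n$.
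\end{enumerate}
\end{rem}

\section{Linear estimates for regularization graphs}\label{sec:linear}

The aim of this section is to bound $w$ in terms of $Aw$ and $\pi w$, as far as the kernels allow. We first use the triangular structure.

\begin{lemma}[Back substitution]\label{lem:back}
There is $c_0>0$ such that
\begin{equation}\label{eq:back}
\|w\|\le c_0\big(\|Aw\|+\|Qw\|\big)\qquad\text{for all }w\in\dom(A).
\end{equation}
In particular, $\dim\ker(A)\le\sum_{e\in E}\dim\ker(\Theta_e)<\infty$.
\end{lemma}

\begin{proof}
By \ref{H6}, \eqref{eq:A} and the boundedness of the $\Phi_m$, there is a constant $b$, independent of $w$, such that at every node
\[
\|w_n\|\le\|Q_nw_n\|+C_n\|\Theta_nw_n\|\le b\Big(\|Aw\|+\|Qw\|+\sum_{(n,m)\in E}\|w_m\|\Big).
\]
At a leaf the last sum is empty. Substituting these inequalities into one another, from the leaves to the root, gives \eqref{eq:back}. Consequently, $Q$ maps $\ker(A)$ injectively into $\prod_n\ker(\Theta_n)$.
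\end{proof}

By Lemma \ref{lem:back}, the spaces
\[
L=\pi(\ker(A))\subset X_{\hat n},\qquad N=\ker(A)\cap\ker(\pi)\subset W
\]
are finite dimensional, so the Hahn--Banach theorem provides bounded linear projections onto them. Fix such a projection $P_N:W\to N$ and set $Z=\dom(A)\cap\ker(P_N)$. For $w\in\dom(A)$, the element $w-P_Nw$ lies in $Z$ and has the same images under $A$ and $\pi$ as $w$. Hence
\begin{equation}\label{eq:RZ}
R_\alpha(u)=\inf\{\Psi(Aw)\st w\in Z,\ \pi w=u\}.
\end{equation}
On $Z$, the argument of Peetre and Tartar gives the estimate we are after.

\begin{lemma}[Main estimate]\label{lem:key}
For every bounded linear projection $P_L$ of $X_{\hat n}$ onto $L$ there is $c>0$ such that
\begin{equation}\label{eq:key}
\|w\|\le c\big(\|Aw\|+\|P_L\pi w\|\big)\qquad\text{for all }w\in Z.
\end{equation}
\end{lemma}

\begin{proof}
Otherwise there are $w^k\in Z$ with $\|w^k\|=1$, $Aw^k\to0$ and $P_L\pi w^k\to0$. Since $Q$ is bounded and of finite rank, we may assume that $(Qw^k)_k$ converges. Applying \eqref{eq:back} to $w^k-w^l$ shows that $(w^k)_k$ is a Cauchy sequence. Its limit $w$ satisfies $\|w\|=1$, $P_Nw=0$ and $P_L\pi w=0$, and it lies in $\ker(A)$ because $A$ is closed. Then $\pi w\in L$, so $\pi w=P_L\pi w=0$. Thus $w\in N$ and $w=P_Nw=0$, a contradiction.
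\end{proof}

\section{Analytic properties of regularization graphs}\label{sec:analytic}

We can now prove the main theorem, which comprises Theorem 4.3 and Corollary 4.5 of \cite{BCH}.

\begin{teo}[Bredies, Carioni, Holler]\label{thm:main}
The functional $R_\alpha$ of any regularization graph has the following properties.
\begin{enumerate}[label=\roman*)]
\item For every $u\in X_{\hat n}$, the infima in \eqref{eq:R} and \eqref{eq:rec} are attained.
\item $R_\alpha$ is weak* lower semicontinuous.
\item The space $L=\pi(\ker(A))$ is finite dimensional, and $R_\alpha(u+\ell)=R_\alpha(u)$ for all $u\in X_{\hat n}$, $\ell\in L$. For every bounded linear projection $P_L$ onto $L$ there are $C>0$, $D\ge0$ with
\begin{equation}\label{eq:coercive}
\|u-P_Lu\|\le CR_\alpha(u)+D\qquad\text{for all }u\in X_{\hat n}.
\end{equation}
\end{enumerate}
\end{teo}

\begin{proof}
We start with iii). Lemma \ref{lem:back} gives $\dim L<\infty$. If $\ell=\pi z$ with $Az=0$, then $w\mapsto w+z$ is a bijection from the competitors for $u$ in \eqref{eq:R} to those for $u+\ell$, and it preserves $Aw$. This proves the invariance. Next, every $w\in Z$ with $\pi w=u-P_Lu$ satisfies $P_L\pi w=0$, so \eqref{eq:key} and \eqref{eq:growth} give
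\[
\|u-P_Lu\|\le\|w\|\le c\|Aw\|\le cr\big(\Psi(Aw)+|V|\big).
\]
By \eqref{eq:RZ}, the infimum of $\Psi(Aw)$ over these $w$ is $R_\alpha(u-P_Lu)=R_\alpha(u)$, and \eqref{eq:coercive} follows.

For ii), let $u^k\weakstar u$ with $t=\liminf_kR_\alpha(u^k)<\infty$. After passing to a subsequence, \eqref{eq:RZ} provides $w^k\in Z$ with $\pi w^k=u^k$ and $\Psi(Aw^k)\to t$. The sequence $(Aw^k)_k$ is bounded by \eqref{eq:growth}, and $(u^k)_k$ is bounded because it converges weak*. By \eqref{eq:key}, $(w^k)_k$ is bounded too. By \ref{H8} and the weak* closedness of $A$, along a further subsequence $w^k\weakstar w\in\dom(A)$ and $Aw^k\weakstar Aw$. Then $\pi w=u$, and \ref{H1} yields
\begin{equation}\label{eq:lsc}
R_\alpha(u)\le\Psi(Aw)\le t .
\end{equation}

For i), we may assume $R_\alpha(u)<\infty$, since otherwise every competitor is optimal. For the constant sequence $u^k=u$, \eqref{eq:lsc} says that $w$ is optimal in \eqref{eq:R}. As $R^m(\Theta_mw_m)\le\sum_{n\in V^m}\Psi_n((Aw)_n)$, its components $w_m$, $(\hat n,m)\in E$, are optimal in \eqref{eq:rec}.
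\end{proof}

\begin{rem}[The invariant subspace]
Since $R_\alpha(0)=0$, any finite dimensional subspace with the invariance and coercivity properties in iii) equals $\{u\st R_\alpha(\lambda u)=0\text{ for all }\lambda>0\}$. One inclusion is the invariance, and the other follows from \eqref{eq:coercive} as $\lambda\to\infty$. So $L$ is the invariant subspace of \cite[Remark 4.4]{BCH}. For the example in the introduction with $\alpha>0$, the system $Aw=0$ reduces to $\mathcal{E}\nabla u=0$, and $L$ consists of the affine functions.
\end{rem}

The predual formulation in \cite[Section 5]{BCH} depends on the range of the restriction $\Lambda_\alpha$ of $A$ to $\dom(A)\cap\ker(\pi)$. Estimate \eqref{eq:key} settles this point as well.

\begin{cor}[Closed range]\label{cor:range}
The space $\rg(\Lambda_\alpha)$ is weak* closed in $X_V$.
\end{cor}

\begin{proof}
Let $v^k\in\rg(\Lambda_\alpha)$ with $v^k\weakstar v$, and write $v^k=Aw^k$ with $w^k\in Z$ and $\pi w^k=0$. By \eqref{eq:key}, $\|w^k\|\le c\|v^k\|$, so a subsequence of $(w^k)_k$ converges weak*. Its limit $w$ satisfies $\pi w=0$ and, by weak* closedness of $A$, $Aw=v$.
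\end{proof}

\begin{rem}[Nets in place of sequences]\label{rem:nets}
Suppose that \ref{H1}, \ref{H4} and \ref{H7} hold in the topological sense. Then Remark \ref{rem:basic}\,b) holds for nets, and the conclusions above hold in the topological sense too.

For Theorem \ref{thm:main}\,ii), take a basis $(\ell_j)_j$ of $L$. The predual of $X_{\hat n}$ separates the points of $L$, so it contains a biorthogonal system $(\varphi_j)_j$, and $P_Lu=\sum_j\langle u,\varphi_j\rangle\ell_j$ is a weak*-to-norm continuous projection. Let $u^i\weakstar u$ be a net with $R_\alpha(u^i)\le t<\infty$, and let $\varepsilon>0$. Choose $w^i\in Z$ with $\pi w^i=u^i$ and $\Psi(Aw^i)\le t+\varepsilon$. By \eqref{eq:growth} and \eqref{eq:key}, the net $(w^i,Aw^i)_i$ is eventually bounded. The Banach--Alaoglu theorem provides a weak* convergent subnet, and $R_\alpha(u)\le t+\varepsilon$ follows as in \eqref{eq:lsc}. Thus all sublevel sets of $R_\alpha$ are weak* closed.

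Likewise, the proof of Corollary \ref{cor:range} applies to bounded nets. The subspace $\rg(\Lambda_\alpha)$ therefore meets every closed ball in a weak* closed set, and it is weak* closed by the Krein--\v{S}mulian theorem.
\end{rem}

\section{Regularization of linear inverse problems}\label{sec:inverse}

For completeness we deduce the well-posedness result \cite[Theorem 6.2]{BCH}. This step follows the usual lines, compare \cite{HKPS,BV,BH}.

Let $X_{\hat n}$ be reflexive, $Y$ a Banach space, $K:X_{\hat n}\to Y$ bounded and linear, and $\beta>0$. Let $S_f:Y\to[0,\infty]$ be proper, convex, weakly lower semicontinuous and coercive. Let the functionals $S_{f^k}:Y\to[0,\infty]$ have a common coercive lower bound and satisfy
\[
\limsup_kS_{f^k}(y)\le S_f(y)\le\liminf_kS_{f^k}(y^k)\qquad\text{whenever }y^k\rightharpoonup y\text{ in }Y.
\]
Put $J=S_f\circ K+\beta R_\alpha$ and $J_k=S_{f^k}\circ K+\beta R_\alpha$.

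\begin{cor}[Well-posedness]
The functional $J$ has a minimizer. If $u^k$ minimizes $J_k$ for each $k$, then $J_k(u^k)\to\min J\in[0,\infty]$. If this minimum is finite, then:
\begin{enumerate}[label=\roman*),itemsep=0pt]
\item after shifts by elements of $\ker(K)\cap L$, the sequence $(u^k)_k$ is bounded;
\item if $u^{k_i}\rightharpoonup u$, then $u$ minimizes $J$ and $R_\alpha(u^{k_i})\to R_\alpha(u)$;
\item if $S_f$ is strictly convex and $K$ is injective, the minimizer $u$ of $J$ is unique and $u^k\rightharpoonup u$.
\end{enumerate}
\end{cor}

\begin{proof}
Write $L=(\ker(K)\cap L)\oplus L'$. A shift in $\ker(K)\cap L$ changes neither $Ku$ nor $R_\alpha(u)$, and after such a shift $P_Lu\in L'$. Since $K$ is injective on the finite dimensional space $L'$, we then have $\|P_Lu\|\le c'\|KP_Lu\|\le c'(\|Ku\|+\|K\|\|u-P_Lu\|)$. With \eqref{eq:coercive}, the shifted element satisfies
\[
\|u\|\le C'\big(\|Ku\|+R_\alpha(u)+1\big),
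\]
where $c'$ and $C'$ do not depend on $u$. This bound and Theorem \ref{thm:main}\,ii) give a minimizer of $J$ by the direct method.

Comparing $u^k$ with that minimizer yields $\limsup_kJ_k(u^k)\le\min J$. Conversely, any subsequence along which $J_k(u^k)$ stays bounded is itself bounded after shifts. It thus has a subsequence with $u^{k_i}\rightharpoonup u$, and for any weakly convergent subsequence
\begin{equation}\label{eq:two}
S_f(Ku)\le\liminf_iS_{f^{k_i}}(Ku^{k_i}),\qquad R_\alpha(u)\le\liminf_iR_\alpha(u^{k_i}).
\end{equation}
Hence $J_k(u^k)\to\min J$. If this value is finite, we obtain i) and the optimality of $u$ in ii). Moreover, $J_{k_i}(u^{k_i})\to J(u)<\infty$ and \eqref{eq:two} force $R_\alpha(u^{k_i})\to R_\alpha(u)$. In case iii), $J$ is strictly convex on its domain, because $R_\alpha$ is convex by \eqref{eq:R}. No shifts occur, so the claim follows from i) and ii).
\end{proof}

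\section{Conclusions}

Attainment, lower semicontinuity, coercivity and the closed range property for regularization graphs all follow from the linear estimate \eqref{eq:key}. In its proof, the tree serves only to order the variables so that $A$ is triangular. Convexity of the node functionals enters Theorem \ref{thm:main} only through the growth bound \eqref{eq:growth}. The same proof therefore applies to functionals of the form \eqref{eq:R} with any strictly triangular, weak* continuous coupling of the variables, and with possibly non-convex, weak* lower semicontinuous $\Psi\geq 0$ satisfying \eqref{eq:growth}.

\end{document}
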